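# Little Exploration Suffices in Reinforcement Learning: The Exact Discounted Regret Near 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lu (2023) asked whether a reinforcement learning algorithm can minimize the discounted regret as the discount rate $\lambda$ tends to $0$. We answer this for finite communicating Markov decision processes (MDPs) with unknown rewards and transitions. The criterion is the Bayesian one under which the Gittins index solves the bandit problem. We show that the smallest achievable regret is $(C_\star+o(1))\log^2(1/\lambda)$, and we give $C_\star$ explicitly. A single algorithm, which knows neither $\lambda$ nor the prior, attains it. The same algorithm and constant are optimal at finite horizons, which extends Lai's 1987 theorem from bandits to reinforcement learning. The main assumption is that the diameter has a finite second moment under the prior, and no smaller moment suffices.

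## 1 Introduction

An agent that maximizes expected discounted reward in an unknown environment faces a well-posed optimization problem once a prior is fixed. For bandits, the solution is the Gittins index (Gittins, 1979). The optimal regret grows like the squared logarithm of the effective horizon, with a known constant (Lai, 1987; Chang and Lai, 1987). For MDPs, the problem goes back to Martin (1967) and no index theorem is available. To our knowledge, the asymptotic cost of learning has not been determined.

Chen and Lu (2023) study bandit policies that are nearly greedy, and ask whether reinforcement learning algorithms can minimize the discounted regret near $\lambda=0$. On a *fixed* communicating MDP, the best logarithmic regret among consistent algorithms is now known (Boone and Maillard, 2025; Boone, 2025), and Abel summation transfers it to discounting. This does not solve the agent's optimization problem. As we show, almost all of the Bayes regret comes from MDPs whose two best policies differ by a power of $\lambda$. Fixed-instance asymptotics say nothing about those.

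**Outline of Contributions.** Theorem 3 proves

$$\inf_\pi R^\lambda(w,\pi)=(C_\star+o(1))\log^2\frac1\lambda,\qquad 
C_\star=\frac12\sum_a\int \underbrace{v_a(\theta^a)}_{\text{variance}}\ \underbrace{w(\theta^a)}_{\text{prior density}}\,d\xi. \tag{1}$$

The sum runs over state–action pairs. The instance $\theta^a$ is obtained by moving the mean reward of $a$ to the value at which $a$ becomes worth using, and $\xi$ collects the other parameters. The factor $v_a$ is the variance of the temporal-difference error of $a$.

The infimum allows policies that know $\lambda$ and the prior $w$. Our algorithm, Tested Greedy, attains (1) knowing neither. Like the UCB$^\infty$ rule of Chen and Lu, it alternates between greedy play and exploration, but it needs no knowledge of gaps.

Theorem 2 gives the finite-horizon form of (1). Neither theorem assumes ergodicity, so sparse transition graphs and episodic problems are included. Theorem 5 shows that weakening our moment assumption allows polynomial regret.

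**Limitation.** The results are asymptotic, and we report no experiments. Rewards are Bernoulli and the set of possible transitions is known. The algorithm compares all recurrent classes, so it is not computationally efficient in general.

**Takeaway for practitioners.** The leading term is decided by the rule for *stopping* exploration. That rule should use temporal-difference variances and the confidence level $\log(t/n)$. A crude optimistic method is enough for the exploration itself.

## 2 Formalism

**Notation.** The letter $C$ denotes constants that depend only on the transition graph, and $C_w$ those that also depend on the prior. Both may change from line to line. Hats denote plug-in estimates. We write $\ell_t=\log(t+20)$.

### 2.1 Warm-up: Communicating MDPs

There are finitely many states and actions. Each action $a$ is available in exactly one state $s(a)$, so it stands for a state–action pair. Every state has an action, and each action has a nonempty set $\Gamma_a$ of possible successors. We assume that the graph with arcs $s(a)\to s$, $s\in\Gamma_a$, is strongly connected.

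An *instance* $\theta=(r,P)\in\Theta$ consists of means $r_a\in(0,1)$ and probability vectors $P_a$ with support exactly $\Gamma_a$. Its *coordinates* are the numbers $r_a$, $1-r_a$ and $P_a(s)$ for $s\in\Gamma_a$. Playing $a$ gives a reward $X\sim\mathrm{Bernoulli}(r_a)$ and, independently, a next state $S'\sim P_a$.

The agent plays $a_1,a_2,\dots$ along one trajectory from a fixed initial state. The diameter is the largest, over pairs of states, of the minimal expected travel time. Let $D=D(P)$ be the larger of $1$ and the diameter.

A *cycle* $c$ is the set of actions in a recurrent class of a deterministic stationary policy. The cycles depend only on the graph, and none contains another. We assume there are at least two.

Let $\rho_c$ be the stationary distribution of $c$ on actions and $g_c=\rho_c\cdot r$ its gain. Its bias $h_c$, normalized to vanish at a fixed state of $c$, solves

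$$g_c+h_c(s(a))=r_a+P_ah_c,\qquad a\in c. \tag{2}$$

Put $g_\ast=\max_cg_c$ and $\Delta_c=g_\ast-g_c$. For $a\in c$, put $v_{c,a}=r_a(1-r_a)+\mathrm{Var}_{P_a}(h_c)$. Let $c_1$ and $c_2$ be the best and second-best cycles, with ties broken in a fixed order. Define

$$\Delta=\Delta_{c_2},\qquad \sigma^2=\sum_{a\in c_2\setminus c_1}\rho_{c_2}(a)\,v_{c_2,a},\qquad \kappa=\min_{c\ne c_1}\frac{\Delta_c}{\|\rho_c-\rho_{c_1}\|_1}\ \ge\frac\Delta2 .$$

The $T$-regret and the $\lambda$-regret of a policy $\pi$ are

$$R_T(\theta,\pi)=\mathbb E\sum_{t\le T}(g_\ast-r_{a_t}),\qquad R^\lambda(\theta,\pi)=V_\lambda(\theta)-\mathbb E\sum_{t\ge1}e^{-\lambda t}r_{a_t}.$$

Here $V_\lambda(\theta)$ is the optimal discounted reward when $\theta$ is known. With one state, these are the definitions of Chen and Lu.

### 2.2 Environment Class and Prior Knowledge

**Definition 1.** A prior is *regular* if it has a positive continuous density $w$ on $\Theta$, and $w(r,P)\le q(P)$ for some $q$ with $\int q(P)D(P)^2\,dP<\infty$.

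We write $R_T(w,\pi)$ and $R^\lambda(w,\pi)$ for the prior averages of the regrets.

Fix an action $a$, and let $\xi$ denote all parameters except $r_a$. The gains of cycles through $a$ increase strictly with $r_a$, and the other gains do not depend on it. Let $r_a^\dagger(\xi)$ be the value of $r_a$ at which the best cycle through $a$ ties with the best cycle avoiding $a$. If every cycle contains $a$, set $r_a^\dagger=-\infty$.

**Definition 2.** When $0<r_a^\dagger<1$, let $\theta^a=(\xi,r_a^\dagger)$. Let $v_a(\theta^a)=v_{c,a}(\theta^a)$, where $c$ is an optimal cycle through $a$. The constant $C_\star$ is given by (1), with each integral taken over $\{\xi:0<r_a^\dagger(\xi)<1\}$.

By Fact C.1, $v_a$ does not depend on the choice of $c$ and is at most $(1+D^2)/4$. Hence $C_\star<\infty$ for regular priors. Also $C_\star>0$: if some cycle avoids $a$ and all other rewards are near $1/2$, then $r_a^\dagger$ is near $1/2$.

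### 2.3 Tested Greedy

Call the integers $\lceil\exp(k^{2/3})\rceil$, $k\ge0$, *checkpoints*. Let $N_a$ be the number of plays of $a$ so far. Let $n_a$ be the largest checkpoint not exceeding $N_a$, or $0$ if there is none. The estimate $\hat\theta_a=(\hat r_a,\hat P_a)$ consists of the empirical frequencies in the first $n_a$ plays. An *epoch* ends whenever some $N_a$ reaches a checkpoint.

For an outcome $(X,S')$ of action $a$, put $\psi_{c,a}=\rho_c(a)(X+h_c(S'))$ if $a\in c$, and $\psi_{c,a}=0$ otherwise. Define

$$n_{cc'}=\min_{a\in c\cup c'}n_a,\qquad V_{cc'}=\sum_{a\in c\cup c'}\frac{\mathrm{Var}(\psi_{c,a}-\psi_{c',a})}{n_a}.$$

> **Algorithm 1: Tested Greedy (TG).** At the first step $t$ of each epoch, put $\ell=\ell_t$.
>
> **Test.** The test passes if every $n_a\ge\ell^{3/2}$, every coordinate of $\hat\theta$ is at least $1/\log\ell$, and some cycle $\hat c$ satisfies
> $$\hat g_{\hat c}-\hat g_c>\sqrt{2\hat V_{\hat cc}\log(t/n_{\hat cc})}+\frac{\ell^{2/5}}{\sqrt{n_{\hat cc}}}\qquad\text{for all }c\ne\hat c. \tag{3}$$
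>
> **Greedy epoch.** If the test passes, follow $\hat c$ in its states. In every other state, use a fixed action that has a successor closer to $\hat c$ in the graph.
>
> **Optimistic epoch.** Otherwise, consider all pairs $(\tilde r,\tilde P)$ with $\tilde r\in[0,1]$ and $\tilde P$ a probability vector on the whole state space. If $n_a<\ell^{3/2}$, let $B_a$ contain all of them. If not, let $B_a$ contain those within $\sqrt{8\ell/n_a}$ of $\hat\theta_a$ in sup norm. Solve
> $$\tilde g+\tilde h(s)=\max_{a:\,s(a)=s}\ \max_{(\tilde r,\tilde P)\in B_a}(\tilde r+\tilde P\tilde h) \tag{4}$$
> and play a maximizing action in each state.

Each $B_a$ is a polytope containing a fully supported $\tilde P$. So (4) is the optimality equation of a finite communicating MDP, and it has a solution with $\tilde g\in[0,1]$.

## 3 Regret Analysis

Write $R_T(\theta,\mathrm{TG})=R_T^{\rm o}(\theta)+R_T^{\rm g}(\theta)$ for the contributions of optimistic and greedy epochs. The second term is treated in Section 4.

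### 3.1 Distribution-dependent regret

Fix $\eta>0$ and $0<\varepsilon<1/4$. Let $\Theta_\eta$ be the compact set of instances whose coordinates are all at least $\eta$ and in which at most two cycles have gap below $\eta$. Define

$$W_T=\{\theta\in\Theta_\eta:\ T^{-1/2+\varepsilon}\le\Delta\le T^{-\varepsilon}\},\qquad L_T(\theta)=\frac{2\sigma^2\log(T\Delta^2)}{\Delta}.$$

**Theorem 1.**

(a) For every $T$ and every instance with $\kappa>0$,
$$R_T^{\rm o}(\theta)\le CD^2\big(\ell_T^{3/2}+\ell_T\min\{1/\kappa,\sqrt T\}\big).$$

(b) Uniformly over $\theta\in W_T$, as $T\to\infty$,
$$R_T^{\rm o}(\theta)\le(1+\varepsilon+o(1))L_T(\theta).$$

*Remark.* Only actions outside the best cycle enter $\sigma^2$. Greedy play estimates the others at no cost.

### 3.2 Bayes regret

**Theorem 2.** For every regular prior,
$$\lim_{T\to\infty}\frac{\inf_\pi R_T(w,\pi)}{\log^2T}=\lim_{T\to\infty}\frac{R_T(w,\mathrm{TG})}{\log^2T}=C_\star .$$

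*Proof.* Greedy epochs contribute at most $o(\log^2T)$ by Theorem 4. For optimistic epochs, apply Theorem 1(b) on $W_T$ and Theorem 1(a) elsewhere. Lemma C.5 gives
$$\limsup_{T\to\infty}\frac{R_T(w,\mathrm{TG})}{\log^2T}\le(1+\varepsilon)C_\star+C\varphi(\eta)+C_w\varepsilon,$$
where $\varphi(\eta)\to0$ as $\eta\to0$. Let $\eta,\varepsilon\to0$. The matching lower bound for all policies is Lemma D.2. ∎

### 3.3 Discounted regret near 0

**Theorem 3.** For every regular prior,
$$\lim_{\lambda\downarrow0}\frac{\inf_\pi R^\lambda(w,\pi)}{\log^2(1/\lambda)}=\lim_{\lambda\downarrow0}\frac{R^\lambda(w,\mathrm{TG})}{\log^2(1/\lambda)}=C_\star .$$

*Proof.* Let $d_a\ge0$ be the Bellman gaps of Fact C.1, and put $G_T=\mathbb E\sum_{t\le T}d_{a_t}$. Telescoping gives $|R_T-G_T|\le D$. Summation by parts gives
$$\mathbb E\sum_te^{-\lambda t}(g_\ast-r_{a_t})=(1-e^{-\lambda})\sum_Te^{-\lambda T}R_T.$$
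Every policy has $G_T\ge0$, and a policy that knows $\theta$ can achieve $G_T\equiv0$. Therefore

$$\Big|R^\lambda-(1-e^{-\lambda})\sum_{T\ge1}e^{-\lambda T}G_T\Big|\le2D. \tag{5}$$

Average (5) over the prior. Since $(1-e^{-\lambda})\sum_Te^{-\lambda T}\log^2T\sim\log^2(1/\lambda)$, Theorem 2 gives the limit for TG.

Since $G_T$ is nondecreasing, (5) also gives, for every policy and every $T$,

$$R^\lambda\ge e^{-\lambda T}G_T-2D. \tag{6}$$

Take $T=\lfloor1/(\lambda\log(1/\lambda))\rfloor$, average over the prior, and apply the lower bound of Theorem 2. ∎

**Open problem.** Can $C_\star$ be attained in polynomial time per step on every transition graph?

## 4 Risk Analysis

### 4.1 The price of under-exploration

The level $\log(t/n)$ in (3) is smaller than the customary $\log t$, so TG sometimes commits to a wrong cycle. These errors do not affect the leading term.

**Theorem 4.** For every regular prior,
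$$\int R_T^{\rm g}(\theta)w(\theta)\,d\theta\le C_w\,\ell_T^{3/2}(\log\ell_T)^{C}.$$

### 4.2 The price of near-traps

Every instance in $\Theta$ is communicating, but a prior may give substantial weight to states that take very long to leave.

**Theorem 5.**

(a) There is a three-state graph with the following property. For every $0<p<2$, some prior satisfies Definition 1 with $D^p$ in place of $D^2$, and has $\inf_\pi R^\lambda(w,\pi)=\Omega(\lambda^{-\beta})$ for some $\beta>0$.

(b) Take $S\ge2$ states and $K\ge2$ actions per state, with all transitions possible. Let the parameters be independent, with $r_a$ uniform and $P_a\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. If $\alpha K(S-1)>2$, the prior is regular. If $\alpha(K+1)(S-1)<1$, then
$$\inf_\pi R^\lambda(w,\pi)=\Omega\big(\lambda^{\alpha(K+1)(S-1)-1}\big).$$

We do not determine what happens between the two thresholds in (b).

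## 5 Discussion

| Optimal constant | Bandits | Communicating MDPs |
|---|---|---|
| Fixed instance, order $\log$ | Lai and Robbins (1985) | Boone and Maillard (2025); Boone (2025) |
| Bayes, order $\log^2$ | Lai (1987) | Theorems 2 and 3 |

**Why the constant is a sum over actions.** An action $a$ of the second-best cycle contributes $\rho_{c_2}(a)v_{c_2,a}$ to $\sigma^2$. Its reward lies $\Delta/\rho_{c_2}(a)$ below its threshold. The visitation frequency therefore cancels in $\sigma^2/\Delta$. Travel between cycles affects only lower-order terms.

**Example.** Let transitions be deterministic and the prior uniform. For every $x$,
$$x(1-x)\mathbf 1\{0<x<1\}=\int_0^1(2y-1)\mathbf 1\{y>x\}\,dy.$$
Almost surely, $a\in c_1$ exactly when $r_a>r_a^\dagger$. Hence
$$C_\star=\mathbb E\sum_{a\in c_1}\Big(r_a-\frac12\Big).$$
For a $K$-armed bandit this equals $(K-1)/(2(K+1))$, in agreement with Lai's formula.

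## References

- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
- Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv preprint.
- Boone, V. and Maillard, O.-A. (2025). The regret lower bound for communicating Markov decision processes. arXiv preprint.
- Brafman, R. and Tennenholtz, M. (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- Burnetas, A. and Katehakis, M. (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*
- Chang, F. and Lai, T. L. (1987). Optimal stopping and dynamic allocation. *Adv. Appl. Probab.*
- Chen, H. H. H. and Lu, J. (2023). Little exploration is all you need. arXiv:2310.17538.
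- Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*
- Gittins, J. (1979). Bandit processes and dynamic allocation indices. *JRSS B*.
- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Kolter, J. Z. and Ng, A. (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Martin, J. J. (1967). *Bayesian Decision Problems and Markov Chains*. Wiley.
- Ok, J., Proutiere, A. and Tranos, D. (2018). Exploration in structured reinforcement learning. *NeurIPS*.
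- Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Ouyang, Y., Gagrani, M., Nayyar, A. and Jain, R. (2017). Learning unknown Markov decision processes: a Thompson sampling approach. *NeurIPS*.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Russo, D. (2019). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. arXiv:1904.04732.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Zamir, G., Zurek, M. and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## Appendix A. Problem Settings and Notations

We realize the outcomes of each action as an i.i.d. sequence, independently across actions. Epochs are truncated at the horizon $T$.

The ratio of consecutive checkpoints is at most $3$ and tends to $1$. At most $C\ell_T^{3/2}$ epochs start by time $T$. An epoch starting at $t$ ends by time $Ct$.

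An epoch starting at $t$ is *good* if, for all $a$ and $1\le n\le N_a$, the empirical coordinates from the first $n$ plays of $a$ are within $\sqrt{2\ell_t/n}$ of the truth. By Hoeffding's inequality, a bad epoch starts at $t$ with probability at most $Ct^{-3}$. **The expected total length of bad epochs is therefore at most $C$.**

A vector $x$ indexed by actions is *balanced at $s$* if
$$\sum_{a:s(a)=s}x_a=\sum_ax_aP_a(s).$$
A *circulation* is a nonnegative vector balanced at every state. It satisfies $\sum_ax_a(f(s(a))-P_af)=0$ for every function $f$ on states.

## Appendix B. Related Works

Lai (1987) introduced the confidence level $\log(T/n)$ and obtained the $\log^2T$ law by integrating over small gaps. We use both ideas. Chang and Lai (1987) and Russo (2019) relate Gittins indices to confidence bounds. Atsidakou et al. (2023) give finite-time logarithmic Bayes bounds for bandits.

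For MDPs, the standard Bayes regret bounds have order $\sqrt T$ up to logarithms (Osband et al., 2013; Ouyang et al., 2017). Zamir et al. (2026) give recent variance-dependent frequentist bounds. Kolter and Ng (2009) use a $1/n$ bonus to approximate the Bayes-optimal policy for a fixed planning horizon. The fixed-instance theory begins with Burnetas and Katehakis (1997) and Graves and Lai (1997).

Testing before exploiting appears in Graves and Lai (1997) and Ok et al. (2018). Our optimistic epochs combine UCRL2 (Jaksch et al., 2010) with R-max (Brafman and Tennenholtz, 2002). Discarding small bonuses in the analysis follows Simchowitz and Jamieson (2019). The first bound in Lemma C.5 is a winner-gap argument in the style of Beier and Vöcking (2006).

## Appendix C. Technical Results

**Fact C.1** (Puterman, 1994, Chapters 8–9). In a finite communicating MDP there is a function $h$ such that
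$$d_a:=g_\ast+h(s(a))-r_a-P_ah\ge0$$
for all $a$, with equality for some action in each state.

We use two consequences. First, $\rho_c\cdot d=\Delta_c$, so on an optimal cycle $h$ equals $h_c$ up to a constant. Second, any $f$ with $f(s(a))\ge P_af-1$ for all $a$ satisfies $\max f-\min f\le D$, by optional stopping along a fastest route. This applies to $h$.

**Fact C.2.**

(a) *Bernstein's inequality.* If $Z$ is a sum of independent centered variables bounded by $b$, with total variance $V$, then $\mathbb P(Z\ge\sqrt{2Vx}+bx)\le e^{-x}$ for $x>0$.

(b) *Change of measure.* Let $\mathrm{KL}_a$ be the divergence between the outcome laws of $a$. For any policy and any event $E$ determined by time $T$,
$$\sum_a\mathbb E_\theta[N_a(T)]\,\mathrm{KL}_a(\theta,\theta')\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2 .$$
This is the chain rule followed by data processing, as in Garivier et al. (2019).

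**Lemma C.3 (Smoothness).** On instances with all coordinates at least $p$, the functions $\rho_c$ and $h_c$ are smooth. They and their first derivatives are bounded by $Cp^{-C}$. The same bound holds for $1/\rho_c(a)$ when $a\in c$, and for the bias of the policy used in a greedy epoch. Moreover,

$$g_c(\theta')-g_c(\theta)=\sum_{a\in c}\rho_c(a;\theta')\big[r'_a-r_a+(P'_a-P_a)h_c(\theta)\big]. \tag{7}$$

*Proof.* Each chain in question has a state that is reachable from all its other states. Delete that state's row and column from $I-P$. By the matrix-tree theorem, the determinant is a nonempty sum of products of coordinates, so it is at least $p^C$. Cramer's rule gives the upper bounds.

Some state of $c$ has stationary mass at least $1/C$. Following paths from it gives the lower bound on $\rho_c$. For (7), average (2) against $\rho_c(\cdot\,;\theta')$. ∎

**Lemma C.4 (Flows).** Every circulation is a nonnegative combination of the $\rho_c$, and no three of the $\rho_c$ are collinear.

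Let $x$ be the vector of expected play counts from a given state up to a bounded stopping time. Then there is a circulation $\bar x=\sum_cm_c\rho_c\ge x$, with $m_c\ge0$, such that

$$\|\bar x-x\|_1\le D,\qquad\Big|\sum_ax_a(g_\ast-r_a)-\sum_cm_c\Delta_c\Big|\le D. \tag{8}$$

In particular, with $\delta_a=\min_{c\ni a}\Delta_c/\rho_c(a)$, every policy satisfies

$$\delta_a\,\mathbb E N_a(T)\le R_T+D. \tag{9}$$

*Proof.* In a nonzero circulation, every successor of a supported action has a supported action. The support therefore contains a cycle. Subtract the largest possible multiple of that cycle and repeat.

A circulation supported on $c$ is a multiple of $\rho_c$. So the $\rho_c$ are extreme points of the set of circulations of mass one, and no three are collinear.

To obtain $\bar x$, append a fastest return to the starting state. This gives (8). Then (9) follows from $\delta_ax_a\le\sum_cm_c\delta_a\rho_c(a)\le\sum_cm_c\Delta_c$. ∎

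Every action lies on a cycle: play it in its state, and move toward that state from all others. So $\delta_a$ is well defined. For large $T$ and $\theta\in W_T$, the minimum is attained by $c_2$ whenever $a\in c_2\setminus c_1$. Hence

$$\delta_a=\Delta/\rho_{c_2}(a)=r_a^\dagger-r_a,\qquad a\in c_2\setminus c_1. \tag{10}$$

**Lemma C.5 (Integration).** For a regular prior:

(a) $\int wD^2\min\{1/\kappa,y\}\,d\theta\le C_w\log y$ for $y\ge2$.

(b) There is a function $\varphi$, with $\varphi(\eta)\to0$ as $\eta\to0$, such that
$$\limsup_{T\to\infty}\frac1{\log T}\int_{\Theta\setminus W_T}wD^2\min\{1/\kappa,\sqrt T\}\,d\theta\le\varphi(\eta)+C_w\varepsilon.$$

(c) All limit points of $(\log T)^{-2}\int_{W_T}L_Tw\,d\theta$ lie in $[(1-4\varepsilon)C_\star(\eta),\,C_\star]$, where $C_\star(\eta)\uparrow C_\star$ as $\eta\downarrow0$.

*Proof.* (a) Fix $P$. The set $\{r:\kappa\le x\}$ is covered by the slabs
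$$|(\rho_c-\rho_{c'})\cdot r|\le x\|\rho_c-\rho_{c'}\|_1,\qquad c\ne c'.$$
Integrating along the coordinate with the largest coefficient shows that each slab has volume at most $Cx$. Thus the finite measure $Q=qD^2d\theta$ satisfies $Q(\kappa\le x)\le C_wx$. Integrating this tail bound gives (a).

(b) Fix $P$ and take $\eta$ below its coordinates. Suppose $\kappa\le x$ and $\theta\notin\Theta_\eta$. Then $r$ lies in one of the slabs above with $c=c_1$. It also satisfies $r_a<\eta$ or $r_a>1-\eta$ for some $a$, or $|(\rho_c-\rho_{c''})\cdot r|<\eta$ for some $c''\notin\{c,c'\}$.

In each case the two linear forms are independent, by Lemma C.4 or because $\rho_c-\rho_{c'}$ is nonzero and sums to zero. The volume of such $r$ is therefore at most $x\min\{C,C(P)\eta\}$. Dominated convergence in $P$ gives
$$Q(\{\kappa\le x\}\setminus\Theta_\eta)\le\varphi(\eta)x\quad\text{for all }x>0,\qquad\varphi(\eta)\to0.$$
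So the complement of $\Theta_\eta$ contributes at most $O(1)+\varphi(\eta)\log T$.

On $\Theta_\eta\setminus W_T$, either $\kappa\ge T^{-\varepsilon}/2$ or $\kappa\le x_0$, where $x_0=O(T^{-1/2+\varepsilon})$. By (a), the first part contributes at most $O(1)+C_w\varepsilon\log T$. The second contributes at most $C_w\int_0^{\sqrt T}\min\{x_0,1/y\}\,dy$, which obeys the same bound.

(c) By (10), on $W_T$ we have
$$L_T=\sum_{a\in c_2\setminus c_1}2v_{c_2,a}\,\frac{\log(T\delta_a^2)+O(1)}{\delta_a},$$
and each $\delta_a$ in the sum is within a constant factor of $\Delta$. Integrate the term of $a$ over $r_a$ with $\xi$ fixed. By uniform continuity, $v_{c_2,a}w=(1+o(1))v_a(\theta^a)w(\theta^a)$. Also,
$$\int_{T^{-1/2+\varepsilon}}^{T^{-\varepsilon}}\frac{2\log(T\delta^2)}\delta\,d\delta=\frac{1-4\varepsilon}2\log^2T.$$
Changing the endpoints by constant factors changes this by $O(\log T)$. This proves the upper bound.

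Suppose $\theta^a\in\Theta_{2\eta}$. Then $\theta^a$ has exactly two optimal cycles, and exactly one contains $a$. Lowering $r_a$ by any $\delta$ in the above range, up to constant factors at the endpoints, gives an instance of $W_T$ with $a\in c_2\setminus c_1$. This proves the lower bound, with $C_\star(\eta)$ defined by restricting (1) to $\theta^a\in\Theta_{2\eta}$.

For each $P$, triple ties lie in finitely many subspaces of codimension two. Their projections along $r_a$ are null sets. Hence $C_\star(\eta)\uparrow C_\star$. ∎

## Appendix D. Proofs in Section 3

### Proof of Theorem 1(a)

Consider a good optimistic epoch. The true parameters lie in the sets $B_a$, so $\tilde h$ has span at most $D$ by Fact C.1. Define the bonus and the slack of an action by
$$b_a=\max_{B_a}(\tilde r+\tilde P\tilde h)-r_a-P_a\tilde h,\qquad \zeta_a=\tilde g+\tilde h(s(a))-r_a-b_a-P_a\tilde h .$$
Both lie in $[0,2D]$, and $\zeta_a=0$ for every action played. If $n_a\ge\ell^{3/2}$, then $b_a\le CD\sqrt{\ell/n_a}$.

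Averaging over a cycle gives $\rho_c\cdot\zeta=\tilde g-g_c-\rho_c\cdot b$. Since $\rho_{c_1}\cdot\zeta\ge0$,

$$\Delta_c\le\rho_c\cdot\zeta+(\rho_c-\rho_{c_1})\cdot b. \tag{11}$$

Let $x$ be the expected play counts of the epoch, conditional on its past. Take $\bar x=\sum_cm_c\rho_c$ from Lemma C.4. Since $x\cdot\zeta=0$,

$$\sum_cm_c\,\rho_c\cdot\zeta\le2D^2. \tag{12}$$

For $z>0$, put $b_a^z=b_a\mathbf 1\{b_a>z\}$. Call a cycle *$z$-far* if $\Delta_c\ge2z\|\rho_c-\rho_{c_1}\|_1$. For such a cycle, $(\rho_c-\rho_{c_1})\cdot b\le\Delta_c/2+\rho_c\cdot b^z$. Combining this with (11) and (12),

$$\sum_{c\ z\text{-far}}m_c\Delta_c\le2x\cdot b^z+8D^2. \tag{13}$$

At the $k$th play of an action with $k>3\ell_T^{3/2}$, its bonus is at most $CD\sqrt{\ell_T/k}$. This exceeds $z$ only if $k\le CD^2\ell_T/z^2$. Summing over the steps of good optimistic epochs therefore gives, on every trajectory,

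$$\sum_tb^z_{a_t}\le CD^2\big(\ell_T^{3/2}+\ell_T\min\{1/z,\sqrt T\}\big). \tag{14}$$

For $z=\kappa/2$, every cycle is $z$-far. Let $\mathcal F$ be any family of good optimistic epochs whose membership is decided at their start. By (8), (13), (14) and the tower property, its expected regret is at most

$$CD^2\big(\ell_T^{3/2}+\ell_T\min\{1/\kappa,\sqrt T\}\big)\,\mathbb P(\mathcal F\ne\emptyset). \tag{15}$$

Take all good optimistic epochs and add the cost of bad epochs. ∎

### Proof of Theorem 1(b)

Let $\theta\in W_T$. In this proof, constants and $o(1)$ terms may depend on $\eta$ and $\varepsilon$, but not on $\theta$. In particular, $D=O(1)$ and $L_T\asymp\Delta^{-1}\log T$.

Epochs starting before time $1/\Delta$, together with all bad epochs, have expected total length $O(1/\Delta)=o(L_T)$. Call the other epochs *late*. They have $\ell\ge\varepsilon\log T$.

Every cycle other than $c_1,c_2$ is $\eta/4$-far. By (13) and (14),

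$$\mathbb E\sum_{\text{late optimistic}}\ \sum_{c\ne c_1,c_2}m_c=O(\ell_T^{3/2}). \tag{16}$$

In a late greedy epoch, $\hat\theta=\theta+o(1)$, so $\hat c\in\{c_1,c_2\}$. Reaching $\hat c$ takes expected time $O(1)$. Let $J$ count the plays outside $c_1\cup c_2$. These bounds give $\mathbb EJ(T)=O(1/\Delta)$.

Call an epoch *typical* if, at its start,
$$J\le\Delta^{-3/2}\qquad\text{and}\qquad\|\hat\theta_a-\theta_a\|_\infty\le(\log T)^{1/4}n_a^{-1/2}\ \text{ whenever }n_a\ge1.$$
Markov's inequality, and Hoeffding's inequality at the checkpoints, show that all epochs are typical with probability $1-o(1)$. By (15), atypical late optimistic epochs cost $o(L_T)$.

Fix $a^\circ\in c_2\setminus c_1$, and put
$$u=\frac{N_{a^\circ}}{\rho_{c_2}(a^\circ)},\qquad u_\ast=\frac{(1+\varepsilon)L_T}{\Delta}\asymp\frac{\log T}{\Delta^2}.$$

**Lemma D.1.** For large $T$, a late typical optimistic epoch that starts with $u\ge u_\ast$ has $\rho_{c_2}\cdot\zeta\ge\Delta$.

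*Proof.* **Step 1: the counts on $c_2$.** Since $\rho_c\cdot d=\Delta_c$, the Bellman gaps on $c_1\cup c_2$ are $O(\Delta)$. A cycle inside this union therefore has gap below $\eta$, so it is $c_1$ or $c_2$.

Suppose a signed vector $y$ on $c_2\setminus c_1$ is balanced at all states outside $c_1$. Its imbalances on the states of $c_1$ sum to zero. Since $c_1$ is irreducible, a signed vector on $c_1$ cancels them. Adding a large multiple of $\rho_{c_1}+\rho_{c_2}$ then gives a circulation on $c_1\cup c_2$. By Lemma C.4, $y$ is a multiple of the restriction of $\rho_{c_2}$.

Hence the linear map sending $y$ to $y_{a^\circ}$ and its imbalances outside $c_1$ is injective. By compactness, its inverse is uniformly bounded.

Apply this to $y_a=N_a-u\rho_{c_2}(a)$, for which $y_{a^\circ}=0$. Put $N'=\sum_{a\in c_2\setminus c_1}N_a$. Arrivals at a state and departures from it differ by at most one, and actions of $c_1$ never leave its states. Since the epoch is good, the imbalances of $y$ outside $c_1$ are $O(\sqrt{\ell N'}+J+1)$. As $\ell+J=o(u)$, we get $N'=O(u)$, and then

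$$N_a=(1+o(1))\rho_{c_2}(a)u,\qquad a\in c_2\setminus c_1. \tag{17}$$

If an action has $\Omega(u)$ plays, each of its successors has $\Omega(u)$ visits. An action in $c_1\cap c_2$ is played at all but $J+1$ of the visits to its state. Following paths in $c_2$, we conclude that $n_a=\Omega(u)$ for every $a\in c_2$. Thus

$$\rho_{c_2}\cdot b=O(\sqrt{\ell/u})=o(1). \tag{18}$$

**Step 2: undersampled actions.** Suppose some $n_a<\ell^{3/2}$. Then $B_a$ contains a self-loop with reward one, so $\tilde g=1$. Hence
$$\rho_{c_2}\cdot\zeta=1-g_{c_2}-o(1)\ge\eta-o(1)\ge\Delta.$$

Otherwise, suppose some $a\in c_1$ has $n_a\le k_0u$, where $k_0$ is a small constant. Increasing only the reward within $B_a$ shows that $b_a\ge\min\{\eta,\sqrt{2\ell/n_a}\}$. For $k_0$ small enough, (18) gives $\rho_{c_1}\cdot b\ge\rho_{c_2}\cdot b$. The claim then follows from (11).

**Step 3: in the remaining case, the test passes.** Now every $n_a\ge\ell^{3/2}$ and $n:=n_{c_1c_2}=\Omega(u)$. Since $\hat\theta=\theta+o(1)$, the condition on coordinates holds. Take $\hat c=c_1$. For $c\ne c_1,c_2$, the left side of (3) is at least $\eta-o(1)$ and the right side is $o(1)$.

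For $c=c_2$, typicality makes the left side $(1+o(1))\Delta$. Also $\ell^{2/5}/\sqrt n=o(\Delta)$. It remains to bound the square root in (3).

If $t\le u\log T$, then $\hat V_{c_1c_2}\log(t/n)=O(u^{-1}\log\log T)=o(\Delta^2)$.

If $t>u\log T$, only $O(u)=o(t)$ plays were outside $c_1$. Following paths from its most played action shows that every action of $c_1$ has $\Omega(t)$ plays. By (17), $\hat V_{c_1c_2}=(1+o(1))\sigma^2/u$. Since $t/n\le T\Delta^2$,
$$2\hat V_{c_1c_2}\log(t/n)\le(1+o(1))\frac{\Delta^2}{1+\varepsilon}.$$

In both cases (3) holds, which contradicts the epoch being optimistic. ∎

By (8) and (16), the late typical optimistic epochs cost at most $\mathbb E\sum m_{c_2}\Delta+O(\ell_T^{3/2})$. Those starting with $u\ge u_\ast$ have $m_{c_2}\Delta\le2D^2$, by Lemma D.1 and (12).

For the others, use $m_{c_2}\le(x_{a^\circ}+D)/\rho_{c_2}(a^\circ)$. Together they play $a^\circ$ at most $(1+o(1))\rho_{c_2}(a^\circ)u_\ast$ times, because checkpoint ratios tend to one. The total cost is at most
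$$(1+o(1))u_\ast\Delta+O(\ell_T^{3/2})=(1+\varepsilon+o(1))L_T.\qquad∎$$

### The lower bound in Theorem 2

**Lemma D.2.** For any policies $\pi_T$, $\ \liminf_{T\to\infty}R_T(w,\pi_T)/\log^2T\ge C_\star$.

*Proof.* Put $R^+(\theta)=R_T(\theta,\pi_T)+D\ge0$. The prior mean of $D$ is finite. We may restrict attention to those $T$ for which $\int R^+w\le\log^3T$. Fix $\eta$ and $\varepsilon$.

**Step 1: an alternative instance.** Take $\theta_0\in\Theta_\eta$ with $\Delta(\theta_0)=0$, and order its two optimal cycles as $(c_1,c_2)$. Put $F=g_{c_1}-g_{c_2}$. Define a fixed direction $\nu$ that vanishes outside $c_2\setminus c_1$. For $a\in c_2\setminus c_1$, its reward and transition components are
$$\nu_a^r=\frac{r_a(1-r_a)}{\sigma^2},\qquad\nu_a^P(s)=\frac{P_a(s)\,(h_{c_2}(s)-P_ah_{c_2})}{\sigma^2},$$
evaluated at $\theta_0$. By (7), $\nabla F(\theta_0)\cdot\nu=-1$. The Fisher information of action $a$ in direction $\nu$ is $v_{c_2,a}/\sigma^4$.

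The map $\theta\mapsto\theta'=\theta+(1+\varepsilon)F(\theta)\nu$ fixes $\theta_0$, where its Jacobian determinant is $-\varepsilon$. On a small enough neighborhood $U$ of $\theta_0$, it is a diffeomorphism with Jacobian bounded away from zero. We may also require that $w$ is bounded below on its image, and that all other cycles have gap at least $\eta/2$ at both $\theta$ and $\theta'$.

After shrinking $U$, Taylor expansion gives, whenever $F(\theta)>0$,

$$F(\theta')\le-\frac\varepsilon2F(\theta),\qquad\sum_{a\in c_2\setminus c_1}\rho_{c_2}(a;\theta)\,\mathrm{KL}_a(\theta,\theta')\le\frac{(1+\varepsilon)^3F(\theta)^2}{2\sigma^2(\theta)}. \tag{19}$$

Consider $\theta\in U\cap W_T$ with $F(\theta)>0$, so that $\Delta=F(\theta)$. Call $\theta$ *exceptional* if $R^+(\theta')>\Delta^{-1}\log^4T$. A change of variables gives
$$\int_{\rm exceptional}\frac{d\theta}\Delta\le\frac1{\log^4T}\int_UR^+(\theta')\,d\theta=O(1/\log T).$$
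Exceptional instances therefore contribute $O(1)$ to $\int L_Tw$.

**Step 2: change of measure.** We claim that, uniformly over nonexceptional $\theta$,

$$R^+(\theta)\ge(1-o(1))(1+\varepsilon)^{-3}L_T(\theta). \tag{20}$$

We may assume $R^+(\theta)\le L_T(\theta)$. By (9), the expected number of plays outside $c_1$ is then $O(\Delta^{-2}\log T)=o(T)$.

Choose $a^\circ\in c_1\setminus c_2$, and let $E=\{N_{a^\circ}(T)\ge\rho_{c_1}(a^\circ;\theta)T/2\}$. Solve (2) on $c_1$ for the reward $\mathbf 1\{a=a^\circ\}$, extend the solution by zero, and sum along the trajectory. This expresses $N_{a^\circ}(T)-\rho_{c_1}(a^\circ)T$ as a martingale with bounded increments, plus a remainder of order one plus the number of plays outside $c_1$. Hence $\mathbb P_\theta(E)\to1$.

At $\theta'$ the best cycle is $c_2$, and $\delta_{a^\circ}(\theta')\ge\varepsilon\Delta/2$. By (9) and Markov's inequality,
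$$\mathbb P_{\theta'}(E)=O\Big(\frac{\log^4T}{T\Delta^2}\Big).$$
Since $T\Delta^2\ge T^{2\varepsilon}$, Fact C.2(b) together with (9), (10) and (19) gives
$$(1-o(1))\log(T\Delta^2)\le\sum_a\mathbb E_\theta[N_a(T)]\,\mathrm{KL}_a(\theta,\theta')\le\frac{R^+(\theta)}\Delta\cdot\frac{(1+\varepsilon)^3\Delta^2}{2\sigma^2}.$$
This is (20).

**Step 3: integration.** Cover the compact set $\{\theta\in\Theta_\eta:\Delta=0\}$ by finitely many neighborhoods, each valid for both orderings of its two cycles. They cover $W_T$ for large $T$. By (20) and Lemma C.5(c), the lower limit is at least $(1+\varepsilon)^{-3}(1-4\varepsilon)C_\star(\eta)$. Let $\eta,\varepsilon\to0$. ∎

## Appendix E. Proofs in Section 4

### Proof of Theorem 4

Bad epochs, and epochs starting before a constant $t_0$ that depends only on the graph, cost at most $C$. Consider a good greedy epoch starting at $t\ge t_0$. The test ensures that all true coordinates are at least $1/(2\log\ell)$.

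Write $\Lambda$ for bounds of the form $C(\log\ell)^C$. By Lemma C.3, the policy played has gain $g_{\hat c}$ and bias at most $\Lambda$. The epoch therefore costs at most $\Lambda$ plus $\Delta_{\hat c}$ times its expected length. The terms $\Lambda$ sum to the stated bound. We show that the remaining terms have finite total prior mean.

Suppose $2^j\le t<2^{j+1}$ and $\hat c=c\ne c_1$. Put $n=n_{cc_1}\ge\ell^{3/2}$ and $V=V_{cc_1}$. Let $Z$ be the sum over $a$ of the centered averages of $\psi_{c,a}-\psi_{c_1,a}$ over the first $n_a$ plays. Lemma C.3 and goodness give
$$|\hat g_c-\hat g_{c_1}+\Delta_c-Z|\le\frac{\Lambda\ell}n,\qquad|Z|\le\Lambda\sqrt{\frac\ell n},\qquad|\hat V-V|\le\frac{\Lambda\ell^{-1/4}}n .$$
Since $\hat g_c>\hat g_{c_1}$, the first two bounds imply $n\le Cj^2/\Delta_c^2$.

Put $x=\log(2^j/n)+\sqrt j$, which is positive. The test (3) implies

$$Z\ge\sqrt{2Vx}+\Lambda x/n. \tag{21}$$

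Indeed, the linearization error, the replacement of $\hat V$ by $V$, the extra $\sqrt j$ and the term $\Lambda x/n$ together cost at most $\Lambda\ell^{3/8}/\sqrt n$. For $t\ge t_0$, the term $\ell^{2/5}/\sqrt n$ in (3) absorbs this.

For fixed $j$, $c$ and checkpoint vector $(n_a)$, the event (21) does not depend on $t$. By Fact C.2(a), its probability is at most $n2^{-j}e^{-\sqrt j}$. There are at most $Cj^C$ checkpoint vectors, and the epochs starting in this block have total length at most $C2^j$. The expected loss from choosing $c$ in the block is therefore at most
$$Cj^Ce^{-\sqrt j}\,\Delta_c\min\{2^j,\Delta_c^{-2}\}\le Cj^Ce^{-\sqrt j}\min\{2^{j/2},1/\kappa\}.$$
The last step uses $\Delta_c\ge\kappa\|\rho_c-\rho_{c_1}\|_1\ge\kappa/\Lambda$, which holds at every instance where such an epoch can occur.

By Lemma C.5(a), the prior mean of this loss is at most $C_wj^Ce^{-\sqrt j}$. This is summable in $j$. ∎

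### Proof of Theorem 5(a)

The states are $0,+,-$, and the agent starts at $0$. At $0$ there are two actions. Action $i$ moves to $+$ with probability $p_i$, and to $-$ otherwise. Each state $\pm$ has one action, which returns to $0$ with probability $f_\pm$ and otherwise stays.

For large $M=2^k$, let $I_M$ be the box
$$f_\pm\in[1/M,2/M],\qquad|p_i-1/2|\le24/M.$$
Choose a continuous probability density $q_M$ that is at least a fixed multiple of the uniform density on $I_M$, and is supported where $f_\pm\in[1/(2M),4/M]$ and $|p_i-1/2|\le48/M$. On this support, $D=O(M)$.

Fix $p<p'<2$ and a positive continuous density $q_0$ with $\int q_0D^2<\infty$. Let the rewards be independent and uniform, and let $P$ have density proportional to $q_0+\sum_MM^{-p'}q_M$. This prior is positive and continuous, and $D$ has a finite $p$th moment.

Take $P\in I_M$ with $p_1-p_2\ge12/M$, and rewards with $r_+\ge2/3$ and $r_-\le1/3$. Pair this instance $\theta$ with the instance $\theta'$ in which $p_1$ and $p_2$ are exchanged. For large $M$, both have $r_-\le g_\ast\le r_+$. Hence
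$$h(+)-h(-)=\frac{r_+-g_\ast}{f_+}+\frac{g_\ast-r_-}{f_-}\ge\frac M6 .$$
In each instance, the action with the smaller $p_i$ therefore has Bellman gap at least $1$.

Let $m=\lfloor k_1M^2\rfloor$, where $k_1$ is a small constant. Each decision at $0$ contributes divergence $O(M^{-2})$. By Pinsker's inequality, the laws of the first $m$ decisions under $\theta$ and $\theta'$ differ by at most $1/4$ in total variation. So in one of the two instances, at least $m/2$ of these decisions are wrong with probability at least $3/8$.

By Markov's inequality, all $m$ decisions occur by time $T=8m(M+1)$ with probability at least $7/8$. Thus $G_T(\theta)+G_T(\theta')\ge m/8$.

Take the largest $M$ with $\lambda T\le1$, so that $M\asymp\lambda^{-1/3}$. Apply (6), integrate over these pairs, and use $R^\lambda\ge0$ elsewhere. This gives
$$R^\lambda(w,\pi)=\Omega(M^{2-p'})=\Omega(\lambda^{-(2-p')/3}).\qquad∎$$

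### Proof of Theorem 5(b)

*Regularity.* Fix a target state, and let $H(s)$ be the minimal expected time to reach it from $s$. Put $y(s)=1+\max H-H(s)$. For an action $a$ outside the target, $H(s(a))\le1+P_aH$ gives $P_ay\le2y(s(a))$. Hence $P_a(s)\le2y(s(a))/y(s)$ for every $s$.

Order the states so that $y_1\ge\dots\ge y_S=1$, with the target first. Then
$$\prod_{j<i}\frac{y_j}{y_i}=\prod_{k=1}^{S-1}\Big(\frac{y_k}{y_{k+1}}\Big)^{k(S-k)}\ge y_1^{S-1}.$$
Multiplying over the $K$ actions of each state, and maximizing over targets, gives
$$D^{K(S-1)}\le C\prod_{a,s}P_a(s)^{-1}.$$
So $D^2$ is integrable under the Dirichlet prior when $\alpha>2/(K(S-1))$.

*Polynomial regret.* Fix a state $z$ other than the initial state. For each initial action $i$, let $E_i$ be the event that:

- action $i$ has mean reward at least $2/3$ and leaves the initial state with probability at most $\lambda/100$;
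- every other initial action moves to $z$ with probability at least $0.9$;
- every action at $z$ has mean reward at most $1/3$ and leaves $z$ with probability at most $\lambda/100$.

A leaving probability has law $\mathrm{Beta}(\alpha(S-1),\alpha)$. Each $E_i$ therefore has prior probability $\Omega(\lambda^{\alpha(K+1)(S-1)})$.

On $E_i$ and for small $\lambda$, repeating action $i$ earns at least $0.65/\lambda$. Starting with any other action earns at most $0.45/\lambda$. The learner's first action is independent of the instance, so for some $i$ it differs from $i$ with probability at least $1/2$. The regret on that $E_i$ is at least $0.1/\lambda$, which proves the bound. ∎
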